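# The Quadratic Barrier in Robust Sparse Regression Is a Central Limit Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for $k$-sparse regression with a constant fraction $\epsilon$ of corrupted covariates and responses use about $k^2\log d$ samples. For Gaussian covariates, the square is believed to be unavoidable. We determine which i.i.d. symmetric designs have this cost, with no moment assumptions. The sample complexity of efficient recovery is essentially $k+m^2$, where $m\le k$ is the largest sparsity at which no term contributes more than about an $\epsilon$ share of a sum of $m$ covariates. The upper bound is a polynomial-time algorithm, and the lower bound holds for statistical query algorithms.

A dichotomy follows. If normalized sums of covariates converge to a Gaussian along some subsequence, the quadratic barrier is present for every $\epsilon>0$. Otherwise, $O(k\log d)$ samples suffice for some constant $\epsilon$. Huber's contamination model behaves differently. For tail index $2\le p\le4$, its sample exponent is $p/2$, while the exponent is $2$ against an adversary who can also delete samples.

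## 1 Introduction

Liu, Shen, Li and Caramanis [16] showed how to recover a $k$-sparse regression vector in polynomial time after a constant fraction of the samples has been replaced by an adversary. Their error is proportional to the noise level, so noiseless sparse equations are solved to any precision. They use Gaussian covariates and about $k^2\log d$ samples per iteration, whereas $k\log d$ samples suffice in exponential time [10]. Later algorithms allow heavier tails and retain the $k^2$.

The evidence that this square is necessary comes from Gaussian designs. That settles the worst case over a class of designs, but leaves open what happens for a given one. We ask: *which property of the covariate distribution causes the quadratic cost?*

For independent symmetric covariates, one sequence of numbers gives the answer. Let $\rho_m$ be the expected size of the largest of $m$ covariates, relative to the scale of their sum. If $\epsilon\gg\rho_m$, an adversary can make the response to an $m$-sparse signal independent of every single covariate. The algorithm must then use interactions between covariates, which costs about $m^2$ samples. If $\epsilon\ll\rho_m$, the largest entries of each column carry a signal that the adversary cannot erase.

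### 1.1 Related work

**Robust sparse regression.** Trimming methods use a nearly linear number of samples and tolerate $\epsilon$ of order at most $1/\sqrt k$ [6, 15]. Constant $\epsilon$ was reached in [1, 16] through the semidefinite relaxation of sparse PCA. Heavy-tailed extensions appear in [14, 19]. The closest is by Liu and Novikov [14], who obtain error $O(\sigma\sqrt\epsilon)$ from $O(k^2\log d/\epsilon)$ samples under bounded third moments and entrywise fourth moments. They allow dependent covariates with an unknown law, which we do not. We know of no published result that covers laws without moments, or that decides for a given non-Gaussian law whether the square is needed.

**Computational lower bounds.** Statistical query (SQ) lower bounds for robust sparse means are due to [7]. The idea of hiding a regression vector conditionally on the response is from [8], and [14] applies it to sparse vectors. Brennan and Bresler [4] obtain the scaling $\epsilon^2k^2$ for Gaussian designs from a variant of the planted clique conjecture. They also prove a universality result for learning sparse mixtures. We replace Gaussian moment matching by exact cancellation of the first-order Hoeffding components. A separation between contamination models is known for mean testing [5], where it is statistical rather than computational.

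**Algorithmic ingredients.** Our outer loop is the robust hard thresholding scheme of [16], which builds on [3]. We borrow semidefinite reweighting from [1], filtering the covariates alone from [18], clipping under symmetry from [17], and intersecting confidence intervals from [11]. For uncorrupted designs, coordinatewise decoders are known for expanders [2] and for very heavy-tailed stable laws [13].

### 1.2 Main contributions

- We give one algorithm for all symmetric laws without an atom at zero (Theorem 3.1). For fixed $\epsilon$, it uses $O((k+m^2)\log d)$ samples, where $m$ is the largest sparsity up to $k$ with $\rho_m\lesssim\epsilon\log(1/\epsilon)$. It needs no sample splitting.

- We prove an SQ lower bound of order $\epsilon^2m^2$, where $m$ is the largest sparsity up to $k$ with $\rho_m\lesssim\epsilon$ (Theorem 4.1). The two thresholds agree up to a factor $O(\log(1/\epsilon))$, for every law and every $k$. This gives the dichotomy (Corollary 4.1).

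- We separate the corruption model of [16] from Huber's by a polynomial factor (Theorem 5.1). For $\Pr(|X|>s)\asymp s^{-p}$ and small fixed $\epsilon$, the sample complexities are as follows, up to logarithms.

| | $p<2$ | $2\le p\le4$ | $p>4$ |
|---|---|---|---|
| Replacement | $k$ | $k^2$ | $k^2$ |
| Huber | $k$ | $k^{p/2}$ | $k^2$ |

All superlinear lower bounds here are SQ bounds at an arbitrarily small constant noise level. We do not prove hardness for exactly noiseless equations. Our algorithms reach error $\sigma$, and we do not optimize its dependence on $\epsilon$.

### 1.3 Setup, Notation and Outline

**Definition 1.1 ($\epsilon$-corrupted samples).** An adversary sees a set $\mathcal G$ of $n$ i.i.d. authentic samples and replaces at most $\epsilon n$ of them arbitrarily. The inserted samples form the set $\mathcal B$.

**Model 1.1.** Authentic samples satisfy $y=x^\top\beta^*+\xi$, where $\beta^*\in\mathbb R^d$ is $k$-sparse and $2\le k\le d$. The noise $\xi\sim N(0,\sigma^2)$ is independent of $x$. The entries of $x$ are independent copies of a symmetric variable $X$ with known law $\mu$, and $\Pr(X=0)=0$.

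Since moments may not exist, we measure prediction error by a quantile:
$$\mathrm{err}(b)=\min\{t\ge0:\Pr(|x^\top(b-\beta^*)|>t)\le1/10\}.$$

**Notation.** Let $\mathsf P_k$ keep the $k$ entries of largest magnitude. Put
$$\mathrm{cl}(v)=\max(-1,\min(v,1)),\qquad h(v)=\mathbb E\,\mathrm{cl}(vX)^2,\qquad \Psi(\omega)=\sum_jh(\omega_j).$$
On $[0,\infty)$, the function $h$ is continuous, tends to $1$, and increases strictly while it is below $1$. For $0<u<1$, define $a_u>0$ by $h(a_u)=u$. Thus $1/a_{1/m}$ is the natural scale of a sum of $m$ covariates.

The *rank* of an entry $x$ is $U=\Pr(|X|>|x|)+V\Pr(|X|=|x|)$, where $V$ is an independent uniform variable on $[0,1]$. An authentic entry has uniform rank, and its magnitude is nonincreasing in its rank. Every entry carries its rank from now on. The letters $C,c$ denote positive constants, which are absolute unless stated otherwise.

**Definition 1.2 (Critical sparsity).** For $m\ge2$, let
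$$\rho_m=\mathbb E\big[\,|\mathrm{cl}(a_{1/m}X)|\ \big|\ U\le1/m\big]=\int_0^1\min\{1,\ m\Pr(|a_{1/m}X|>s)\}\,ds.$$
Let $m_k(\alpha)$ be the largest $m\in\{2,\dots,k\}$ with $\rho_m\le\alpha$, or $0$ if there is none.

The integral shows that $\rho_m\asymp\mathbb E\max_{j\le m}|\mathrm{cl}(a_{1/m}X_j)|$. For tail index $p$, it gives $\rho_m\asymp1$ if $p<2$, $\rho_m\asymp(\log m)^{-1/2}$ if $p=2$, and $\rho_m\asymp m^{1/p-1/2}$ if $p>2$.

Sections 2 and 3 give the algorithm, Section 4 the lower bound, and Section 5 the results for Huber's model. Proofs are in the appendices.

## 2 Hard thresholding without moments

The population gradient used in [16] need not exist here. We estimate the remaining error directly and track progress with $\Psi$.

**Definition 2.1 (Valid step).** Suppose that $b$ is $k$-sparse, $t>0$, $t\ge\sigma$, and $\omega=(\beta^*-b)/t$ satisfies $\Psi(\omega)\le1/10$. A vector $\widehat\omega$ is a *valid step* at $(b,t)$ if
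$$\Psi((\widehat\omega-\omega)_J)\le1/120\quad\text{for every }J\subseteq[d]\text{ with }|J|\le2k.$$

> **Algorithm 1: Robust hard thresholding**
>
> **Input:** samples, $T$, and any $t_0$ with $\Psi(\beta^*/t_0)\le1/10$.
>
> 1. Set $\beta^0=0$.
> 2. For $l=0,\dots,T-1$, compute a step $\widehat\omega$ at $(\beta^l,t_l)$. Set $\beta^{l+1}=\mathsf P_k(\beta^l+t_l\widehat\omega)$ and $t_{l+1}=t_l/2$.
> 3. Return $\beta^T$.

**Theorem 2.1 (Meta-theorem).** If $t_{T-1}\ge\sigma$ and every step is valid, then $\Psi((\beta^T-\beta^*)/t_T)\le1/10$ and $\mathrm{err}(\beta^T)\le2^{-T}t_0$. If $\mu$ is scaled so that $\Pr(|X|\ge1)\ge1/2$, then also $\|\beta^T-\beta^*\|_2\le2^{-T}t_0$.

Taking $t_0>\sigma$ and $T=\lceil\log_2(t_0/\sigma)\rceil$ gives error at most $\sigma$. When $\sigma=0$, the iterates converge linearly to $\beta^*$.

## 3 Robust sparse regression for every symmetric design

### 3.1 A multiscale step estimator

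Fix a parameter $\alpha\in(0,1]$, and set
$$\delta=10^{-4},\quad\zeta=\delta/330,\quad\alpha'=\delta\alpha/4,\quad\gamma=\zeta\alpha',\quad\kappa=\zeta^2/\epsilon,\quad M=2m_k(\alpha)/\delta.$$
The *levels* are the powers of two in $[u_0,1/8]$, where $u_0$ is the power of two in $(\delta/2k,\delta/k]$. At level $u$ we try to estimate each $\omega_j$ to accuracy $a_u$.

Call $u$ *spiky* if $\rho_{\min(1/u,k)}>\alpha$, and *flat* otherwise. Define these functions of one entry $x$ and its rank $U$:
$$z_u=\mathrm{cl}(a_ux),\qquad \ell_u=z_u\mathbf 1\{|z_u|\le\sqrt\epsilon\},\qquad g_u=\mathbf 1\{U\le u\},\qquad g'_u=\max\{z_u^2,|z_u-\ell_u|\}.$$
The score function is $\psi_u=\mathrm{sign}(x)g_u/\rho_{1/u}$ at a spiky level, and $\psi_u=z_u$ at a flat level.

Let $\phi_i$ have coordinates $\ell_u(x_{ij})/\sqrt u$, indexed by columns $j$ and flat levels $u$. Put
$$\mathcal H=\{H\succeq0:\ \mathrm{Tr}\,H\le1,\ \|H\|_{1,1}\le M,\ H_{(j,u),(j,u')}=0\text{ for }u\ne u'\},$$
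where $\|H\|_{1,1}$ is the sum of the absolute entries. Write $\mathbb E_wF=\frac1n\sum_iw_iF_i$ and $\chi(v)=\mathrm{cl}(v/4)$.

> **Algorithm 2: Step estimator at $(b,t)$**
>
> 1. Once for all calls, find $w\in[0,1]^n$ with $\sum_iw_i\ge(1-2\epsilon)n$ such that
> $$\mathbb E_w\,g(x_j)\le\mathbb Eg(X)+2\gamma u\quad\text{for all }j,\ u\text{ and }g\in\{g_u,g'_u\},\tag{1}$$
> $$\mathbb E_w\,\phi^\top H\phi\le2\kappa\quad\text{for all }H\in\mathcal H.\tag{2}$$
> 2. Put $r_i=(y_i-x_i^\top b)/t$. For each $(j,u)$, find a zero $v_{j,u}$ of $v\mapsto\mathbb E_w[\psi_u(x_j)\chi(r-vx_j)]$.
> 3. For each $j$, intersect the intervals $[v_{j,u}-a_u,v_{j,u}+a_u]$ in order of decreasing $u$. Choose $\widehat\omega_j$ in the last nonempty intersection.

The function in line 2 is continuous, piecewise linear and nonincreasing. It is nonnegative far to the left and nonpositive far to the right, so a zero exists and is easy to find.

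### 3.2 Recovery guarantees

**Theorem 3.1.** There are absolute constants $C,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $C\epsilon\log(1/\epsilon)\le\alpha\le1$. Suppose we observe
$$n\ge C\left(\frac{k\log^2(2/\alpha)}{\alpha^2}+\epsilon^2m_k(\alpha)^2\right)\log\frac d\nu$$
$\epsilon$-corrupted samples from Model 1.1. With probability at least $1-\nu$, Algorithm 2 runs in polynomial time and returns a valid step at every $(b,t)$ allowed by Definition 2.1. Hence Theorem 2.1 applies with the same samples in all iterations.

The choice $\alpha=1$ gives a bound that is the same for all designs.

**Corollary 3.1.** For every law in Model 1.1 and every $\epsilon\le\epsilon_0$, error $\sigma$ is achievable in polynomial time from $O((k+\epsilon^2k^2)\log(d/\nu))$ samples.

*Proof sketch of Theorem 3.1.* A wrong estimate at level $u$ costs $O(u)$ in $\Psi$. We add the estimating equations of the wrong estimates and show that the adversary has little influence on the sum. At spiky levels, the linear constraints (1) suffice. At flat levels we also need (2). A collection of flat levels with total at most one has at most $M$ members, so the sparse PCA relaxation is used at sparsity $M$ instead of $k$.

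## 4 A matching lower bound

The oracle $\mathrm{VSTAT}(n)$ [9] models access to $n$ samples. Given a query $f$ with values in $[0,1]$ and mean $p$, it returns $p$ up to an error $\max\{1/n,\sqrt{p(1-p)/n}\}$. We let the input be any distribution within total variation distance $\epsilon$ of Model 1.1. By coupling, $n$ samples from such a distribution are $2\epsilon$-corrupted except with probability $e^{-\epsilon n/3}$.

**Theorem 4.1.** For each $\sigma\in(0,1]$ there is $c>0$, independent of $\mu$, with the following property. Let $\epsilon\le1/2$, $m=m_k(c\epsilon)>0$ and $d\ge m^2/c$, and let $s\ge1$ be an integer. Suppose an algorithm achieves $\mathrm{err}\le1/2$ with probability $2/3$ on every such input, using $\mathrm{VSTAT}(n)$ with
$$n\le c^s\epsilon^2m^2.$$
Then it makes at least $\frac14(d/m^2)^s$ queries.

For $d\ge k^3$ and $n=o(\epsilon^2m^2)$, the number of queries is superpolynomial. As $\sigma$ is arbitrary, this excludes any guarantee of the form $\mathrm{err}=O(\sigma)$.

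**Corollary 4.1 (Dichotomy).** Fix $\mu$, and let $X_1,X_2,\ldots$ be i.i.d. with law $\mu$.

1. Suppose $b_m\sum_{j\le m}X_j$ converges in law to $N(0,1)$ along a subsequence, for some $b_m>0$. Then, for every fixed $\epsilon$, Theorem 4.1 holds with $m=k$ for all large $k$ in that subsequence. If $\mu$ has finite variance, it holds for all large $k$.
2. Suppose there is no such subsequence. Then there is $\epsilon_\mu>0$ such that, for every $k$, error $\sigma$ is achievable in polynomial time from $O_\mu(k\log(d/\nu))$ $\epsilon_\mu$-corrupted samples. The weights are found by a linear program.

## 5 Robust sparse regression under Huber contamination

In Huber's model, samples are i.i.d. from $(1-\epsilon)P+\epsilon Q$, where $P$ follows Model 1.1 and $Q$ is arbitrary. The adversary of Theorem 4.1 alters authentic rows that have a very large entry. Huber's adversary must leave those rows in place, and they remain useful even when they are rare.

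**Theorem 5.1.** There is an absolute $\epsilon_1>0$ such that the following hold for $0<\epsilon\le\epsilon_1$.

1. Suppose $q=\Pr(|a_{\delta/k}X|>1)>0$. At any fixed $(b,t)$ allowed by Definition 2.1, a valid step can be computed in polynomial time, with probability $1-\nu$, from $O(q^{-1}\log^2(d/(q\nu)))$ Huber samples.
2. Suppose $\Pr(|X|>s)=O(s^{-p})$ with $p>2$, and fix $\sigma\in(0,1]$. There is $c=c(\mu,p,\epsilon,\sigma)>0$ such that, for large $k$, $d\ge k^2/c$ and integers $s\ge1$, achieving $\mathrm{err}\le1/2$ with probability $2/3$ requires $\frac14(d/k^2)^s$ queries to $\mathrm{VSTAT}(c^sk^{\min(p/2,2)})$.

Part 1 is used in Algorithm 1 with a fresh batch at each iteration. For tail index $p>2$ we have $q\asymp k^{-p/2}$, and for $p=2$ we have $q\asymp1/(k\log k)$. Together with Corollaries 3.1 and 4.1, and the trivial need for $k$ equations, this gives the table in Section 1.2. For example, Student $t_3$ covariates have sample exponent $3/2$ in Huber's model and $2$ under Definition 1.1.

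## A Proofs for the meta-theorem

**Lemma A.1.**

1. $h(Lv)\le L^2h(v)$ for $L\ge1$, and $h(v+v')\le2h(v)+2h(v')$.
2. $\Pr(|x^\top\omega|>1)\le\Psi(\omega)$.
3. If $m'=Lm\ge m$, then $\rho_{m'}\ge\rho_m/(2L)$.

*Proof.* Part 1 holds before taking expectations.

For part 2, the probability that some $|\omega_jx_j|$ exceeds $1$ is at most $\sum_j\Pr(|\omega_jX|>1)$. Apply Chebyshev's inequality to the centered sum $\sum_j\omega_jx_j\mathbf 1\{|\omega_jx_j|\le1\}$. The two bounds add up to $\Psi(\omega)$.

For part 3, put $u=1/m$, $a=a_u$ and $a'=a_{u/L}$. By monotonicity, $\rho_{m'}\ge\mathbb E[|\mathrm{cl}(a'X)|\mid U\le u]$. If $a'\ge a/\sqrt{2L}$, this is at least $\rho_m/\sqrt{2L}$. Otherwise, the event $|aX|\le1$ contributes at most $u/(2L)$ to $h(a')=u/L$. Its complement has probability at most $u$, so it lies in $\{U\le u\}$, and it contributes at least $u/(2L)$. Hence $\rho_{m'}\ge1/(2L)$. ∎

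**Proof of Theorem 2.1.** Consider one step and put $e=\widehat\omega-\omega$, so the vector being thresholded is $\beta^*+te$. Let $S$ be a $k$-set containing the support of $\beta^*$, and let $\widehat S$ be the retained set. Match each $j\in S\setminus\widehat S$ to a distinct $j'\in\widehat S\setminus S$. Then $|\beta_j^*|/t\le|e_j|+|e_{j'}|$, so
$$\Psi\big((\mathsf P_k(\beta^*+te)-\beta^*)/t\big)\le3\Psi(e_{S\cup\widehat S})\le1/40.$$
Halving $t$ multiplies the left side by at most four. This proves the invariant by induction. Lemma A.1(2) gives the prediction bound. The Euclidean bound follows from $h(v)\ge\frac12\min(v^2,1)$. ∎

## B Proofs for the step estimator

By Lemma A.1(3), every spiky level has $\rho_{1/u}\ge\alpha'$. By definition, every flat level has $1/u\le M$. There are $O(\log k)$ levels. We choose $\epsilon_0$ so that $\kappa\ge4$ and $12\sqrt\epsilon\le\zeta$.

Let $\mathbb E_{\mathcal G}$ denote the average over all $n$ authentic samples, including those that were replaced. Give the replaced samples weight zero, and define
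$$\Delta(F)=\frac1n\sum_{i\in\mathcal G}(1-w_i)|F_i|+\frac1n\sum_{i\in\mathcal B}w_i|F_i|.$$
This is a seminorm, and $|\mathbb E_{\mathcal G}F-\mathbb E_wF|\le\Delta(F)$. The coefficients of the two sums total at most $3\epsilon$ and $\epsilon$, respectively.

A *family* is a set of at most $2k$ pairs $(j,u_j)$ with distinct columns $j$. Its *mass* is $\lambda=\sum_ju_j$. There are at most $e^{Ck\log d}$ families. Under the hypotheses of Theorem 3.1, each of the next three lemmas adds at most $\nu/3$ to the failure probability.

### B.1 The weights

**Lemma B.1.** For all $j,u$, $g\in\{g_u,g'_u\}$ and $H\in\mathcal H$,
$$|\mathbb E_{\mathcal G}\,g(x_j)-\mathbb Eg|\le\gamma u,\qquad\mathbb E_{\mathcal G}\,\phi^\top H\phi\le\kappa.\tag{3}$$
Consequently, the weights can be found in polynomial time.

*Proof.* Each $g$ takes values in $[0,1]$ and has $\mathbb Eg^2\le u$. Bernstein's inequality gives the first bound when $n\ge C\log(d/\nu)/(\gamma^2u_0)$. It also bounds all diagonal entries of $\mathbb E_{\mathcal G}\phi\phi^\top$ by $2$.

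A product of coordinates of $\phi$ from different columns has mean zero, variance at most $1$, and magnitude at most $\epsilon M$. When $n\ge C\epsilon^2M^2\log(d/\nu)$, Bernstein's inequality bounds all their empirical means in magnitude by $\zeta^2/(2\epsilon M)=\kappa/(2M)$. Hence $\mathbb E_{\mathcal G}\phi^\top H\phi\le2+\kappa/2\le\kappa$.

All summands in (1) and (2) are nonnegative. The indicator of the surviving authentic samples therefore satisfies these constraints, and the constraint on total weight, with slack. The features are bounded, and (2) has a semidefinite separation oracle. So the ellipsoid method applies. ∎

**Lemma B.2.** For every family of mass at most $1$,
$$\Delta\Big(\sum_jg_{u_j}(x_j)\Big)\le4\gamma,\qquad\Delta\Big(\sum_jg'_{u_j}(x_j)\Big)\le5\zeta.$$
If all its levels are flat, then $\Delta(\sum_js_j\ell_{u_j}(x_j))\le4\zeta$ for all signs $s_j$.

*Proof.* Let $N$ be either of the first two sums. Its terms are independent and lie in $[0,1]$, so $\mathbb Ee^N\le e^{2\mathbb EN}$. For a fixed set $I$ of authentic rows,
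$$\Pr\Big(\sum_{i\in I}N_i>2|I|\,\mathbb EN+B\Big)\le e^{-B}.$$
Take a union bound over families and over sets with $|I|\le3\epsilon n$. One additional fractional row contributes at most $2k$. We obtain
$$A:=\frac1n\sum_{i\in\mathcal G}(1-w_i)N_i\le6\epsilon\,\mathbb EN+C\epsilon\log(1/\epsilon)+\frac{Ck\log(d/\nu)}n.$$
By (1) and (3), the outlier part of $\Delta(N)$ equals $\mathbb E_wN-\mathbb E_{\mathcal G}N+A\le3\gamma+A$. Thus $\Delta(N)\le3\gamma+2A$.

For $g$, we have $\mathbb EN\le1$, and the hypotheses give $2A\le\gamma$. For $g'$, the inequality $g'_u\le z_u^2/\sqrt\epsilon$ gives $\mathbb EN\le1/\sqrt\epsilon$, so $2A\le\gamma+12\sqrt\epsilon$. This proves the first two claims.

For the last claim, let $v$ have entries $s_j\sqrt{u_j}$ at the pairs $(j,u_j)$ and zeros elsewhere. The family has at most $M$ members, so $vv^\top\in\mathcal H$. Cauchy–Schwarz, (2) and (3) give
$$\Delta(v^\top\phi)\le\sqrt{3\epsilon\kappa}+\sqrt{2\epsilon\kappa}\le4\zeta.\qquad∎$$

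### B.2 The estimating equations

Let $(b,t)$ be as in Definition 2.1. Then $\omega$ is $2k$-sparse, and $r=x^\top\omega+\xi/t$ on authentic samples. For a family and signs $s_j$, define
$$f_j=s_j\psi_{u_j}(x_j)\,\chi\big(r-(\omega_j-s_ja_{u_j})x_j\big),\qquad F=\sum_jf_j.$$
Let $u'_j$ be the smallest level that is at least $h(\omega_j)$. Then $|\omega_j|\le a_{u'_j}$, and over the family, $\sum_ju'_j\le2\Psi(\omega)+2ku_0\le1$.

Since $|\chi(r-v)-\chi(r)|\le2|\mathrm{cl}(v)|$, every sample, authentic or not, satisfies
$$|f_j|\le g_{u_j}/\alpha'\quad\text{(spiky)},\qquad|f_j-s_jz_{u_j}\chi(r)|\le3z_{u_j}^2+z_{u'_j}^2\quad\text{(flat)}.\tag{4}$$
Here the features are evaluated at $x_j$.

**Lemma B.3.** Simultaneously for all such $(b,t)$, all families of mass $\lambda\le1$, and all signs,
$$\mathbb E_{\mathcal G}F\ge0.2\lambda-0.1\delta.$$

*Proof.* The variable $r_{-j}=r-\omega_jx_j$ is symmetric and independent of $x_j$ and its rank. By Lemma A.1(2),
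$$\Pr(|r_{-j}|>3)\le0.1+\Pr(|\xi|>2t)\le0.15.\tag{5}$$
So $\bar\chi(v)=\mathbb E\chi(r_{-j}+v)$ is odd and satisfies $\bar\chi(v)\ge0.2\min(v,1)$ for $v\ge0$. At both kinds of level, $\mathbb E\psi_uz_u=u$. Therefore $\mathbb EF\ge0.2\lambda$.

For uniform convergence, fix the family, the signs, the levels $u'_j$, and a set of at most $2k$ columns supporting $\omega$. There are at most $e^{Ck\log d}$ choices. By (4),
$$\alpha'|F|\le Y:=\sum_{\rm spiky}g_{u_j}+\Big|\sum_{\rm flat}s_jz_{u_j}\Big|+\sum_{\rm flat}\big(3z_{u_j}^2+z_{u'_j}^2\big).$$
For either sign in the absolute value, this is a sum of independent terms bounded by $5$. The $j$th term has mean and second moment $O(u_j+u'_j)$. Hence $\mathbb Ee^Y\le C$, and $\mathbb Ee^{(Y-B)_+}\le1+Ce^{-B}$ for $B>0$. By Markov's inequality and a union bound, for all choices,
$$\mathbb E(Y-B)_++\mathbb E_{\mathcal G}(Y-B)_+\le Ce^{-B}+Ck\log(d/\nu)/n.$$

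On each sample, $F$ is piecewise affine in the at most $2k+1$ parameters $(\omega,1/t)$, with pieces cut out by $4k$ hyperplanes. Counting cells, and then sign patterns within each cell, gives at most $(Ckn')^{4k+2}$ threshold patterns on $n'$ points. So the class has pseudo-dimension $V=O(k\log k)$. The same holds after clipping $\alpha'F$ to $[-B,B]$.

We use the standard VC inequality, which follows from [21, Theorems 2.6.7 and 2.14.1] and bounded differences. It states that a class bounded by $B$, of pseudo-dimension $V$, has uniform deviation at most $CB\sqrt{(V+\log(1/\nu'))/n}$ with probability $1-\nu'$. After another union bound,
$$\alpha'|\mathbb E_{\mathcal G}F-\mathbb EF|\le CB\sqrt{\frac{k\log(d/\nu)}n}+Ce^{-B}+\frac{Ck\log(d/\nu)}n.$$
Take $B$ to be a large constant times $\log(2/\alpha)$. The assumed sample size makes the right side at most $0.1\delta\alpha'$. ∎

### B.3 Proof of Theorem 3.1

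Say that $(j,u)$ *fails* if $|v_{j,u}-\omega_j|>a_u$. We claim that every family of failing pairs has mass at most $\delta$.

Otherwise, discard pairs until the mass lies in $(\delta,1]$. The estimating functions are nonincreasing, so each failing pair has a sign $s_j$ with $\mathbb E_wf_j\le0$. Lemma B.3 then gives $\Delta(F)>0.1\delta$. On the other hand, (4) implies
$$|F|\le\frac1{\alpha'}\sum_{\rm spiky}g_{u_j}+\Big|\sum_{\rm flat}s_j\ell_{u_j}\Big|+\sum_{\rm flat}\big(4g'_{u_j}+g'_{u'_j}\big).$$
Lemma B.2 gives $\Delta(F)\le4\zeta+4\zeta+25\zeta=0.1\delta$. This contradiction proves the claim. In particular, no pair fails at level $1/8$.

Now fix $|J|\le2k$. For $j\in J$, let $u_j$ be its largest failing level, or $u_0/2$ if none fails. All intervals at levels at least $2u_j$ contain $\omega_j$. So $\widehat\omega_j$ lies in the interval at level $2u_j$, and $|\widehat\omega_j-\omega_j|\le2a_{2u_j}$. It follows that
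$$\Psi((\widehat\omega-\omega)_J)\le\sum_{j\in J}8u_j\le8(\delta+ku_0)\le16\delta<1/240.\tag{6}$$
The step is valid. ∎

## C Proofs for the lower bound

Constants in this section may depend on $\sigma\in(0,1]$.

### C.1 Hiding each covariate

Let $\ell$ be an odd function with $\mathbb E\ell(X)^2\le1/k$. For a $k$-set $S$, let $P_S$ be the law of $(x,y)$ with $x\sim\mu^{\otimes d}$ and $y=\sum_{j\in S}\ell(x_j)+\xi$.

**Lemma C.1.** There is $K=K(\sigma)\ge1$ with the following property. Suppose $k^{-1/2}\le\epsilon\le1/2$, and put
$$\tau=\mathbb E\big[\ell(X)^2\mathbf 1\{|\ell(X)|>\epsilon/K\}\big],\qquad\Gamma=\frac\tau\epsilon+\frac1{\epsilon^2k^2}.$$
There are distributions $D_S=(1-\epsilon)P_S+\epsilon Q_S$ and $D_0$ whose likelihood ratios $L_S=dD_S/dD_0$ satisfy
$$\mathbb E_{D_0}L_SL_{S'}-1\le K^{|S\cap S'|}\,\Gamma\qquad\text{for all }S,S'.$$

*Proof.* Take $S=[k]$ and write $z_j=\ell(x_j)$. Densities are relative to $\mu^{\otimes d}\otimes dy$, and $\mathbb E$ integrates over $x$ with $y$ fixed. Let $\varphi$ be the density of $\xi$, so that $P_S$ has density $f=\varphi(y-\sum_jz_j)$.

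Write $f=\sum_{J\subseteq S}f_J$ for the orthogonal Hoeffding decomposition. The component $f_J$ depends only on $y$ and $x_J$, and is centered in each variable of $J$. Let $Z=\sum_{j\ge2}z_j$, and let $g$ be the density of $Z+\xi$. Then $f_{\{j\}}=g(y-z_j)-\mathbb Eg(y-z_j)$.

*Two smoothness bounds.* Let $\pi(y)$ be the standard Cauchy density, and put $G(y)=\sup_{|v|\le1}|g'(y-v)|$. We claim that
$$G\le C\pi,\qquad\int G^2/f_\emptyset\le C.\tag{7}$$
The first bound follows from $\sup_{|v|\le1}|\varphi'(w-v)|\le C/(1+w^2)$, from $\mathbb EZ^2\le1$, and from
$$1+y^2\le2(1+(y-Z)^2)(1+Z^2).$$

For the second, use $\sup_{|v|\le3}|\varphi'(w-v)|\le C\varphi(w)^{3/4}$. By Jensen's inequality, $G(y)\le Cg(y-z_1)^{3/4}$ whenever $|z_1|\le2$. That event has probability at least $3/4$, so $G\le Cf_\emptyset^{3/4}$. Finally, $\int f_\emptyset^{1/2}\le(\int f_\emptyset/\pi)^{1/2}\le C$.

*The outliers.* Put $\bar z_j=z_j\mathbf 1\{|z_j|\le\epsilon/K\}$ and $b_j=g(y-\bar z_j)-\mathbb Eg(y-\bar z_j)$. Then $|b_j|\le2\epsilon G/K$ and $\mathbb Eb_j^2\le G^2/k$. Define $Q_S$ by the density
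$$q=\pi(y)\prod_{j\in S}\Big(1-\frac{(1-\epsilon)b_j}{\epsilon\,\pi(y)}\Big).$$
For large $K$, all factors are nonnegative by (7). They are independent with mean one, so $q$ is a probability density.

Let $p=(1-\epsilon)f+\epsilon q$, and let $D_0$ have density $p_\emptyset=(1-\epsilon)f_\emptyset+\epsilon\pi$. This does not depend on $S$. By orthogonality and permutation symmetry,
$$\mathbb E_{D_0}L_SL_{S'}-1=\sum_{\emptyset\ne J\subseteq S\cap S'}c_{|J|},\qquad c_{|J|}=\int\frac{\mathbb Ep_J^2}{p_\emptyset}\,dy.$$
It suffices to prove $c_i\le C^i\Gamma$ with $C$ independent of $K$, since the sum is then at most $(1+C)^{|S\cap S'|}\Gamma$.

*First order.* The component $p_{\{1\}}$ is $(1-\epsilon)$ times the centered version of $g(y-z_1)-g(y-\bar z_1)$. For every $z$,
$$\int\frac{(g(y-z)-g(y))^2}{\pi(y)}\,dy\le Cz^2.$$
For $|z|\le1$, this follows from (7). For $|z|>1$, it holds because $g$ is bounded and has second moment at most $2$. As $p_\emptyset\ge\epsilon\pi$, we get $c_1\le C\tau/\epsilon$.

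*Higher orders.* Let $|J|=i\ge2$. The product formula and (7) give
$$\epsilon^2\mathbb Eq_J^2\le\frac{G^2}k\Big(\frac C{\epsilon^2k}\Big)^{i-1}.$$
Since $p_\emptyset\ge f_\emptyset/2$ and $\epsilon^2k\ge1$, this contributes at most $C^i/(\epsilon^2k^2)$ to $c_i$.

For $f_J$, take the Fourier transform in $y$. With $\theta$ the characteristic function of $z_1$,
$$\widehat f_J(t)=e^{-\sigma^2t^2/2}\,\theta(t)^{k-i}\prod_{j\in J}\big(e^{\mathrm itz_j}-\theta(t)\big).$$
Each factor of the product has $L^2$ norm at most $|t|/\sqrt k$, and its derivative has norm at most $1/\sqrt k$. Also $|\theta'(t)|\le|t|/k$. Hence
$$\|\widehat f_J(t)\|_{L^2}+\|\widehat f_J'(t)\|_{L^2}\le k^{-i/2}e^{-\sigma^2t^2/2}\big(i|t|^{i-1}+|t|^i+2|t|^{i+1}\big).$$
Plancherel's identity gives $\int(1+y^2)\mathbb Ef_J^2\le(Ci/k)^i$. Since $2\le i\le k$, this is at most $C^i/k^2$ after enlarging $C$. Using $p_\emptyset\ge\epsilon\pi$, the contribution to $c_i$ is at most $C^i/(\epsilon k^2)$. ∎

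### C.2 From correlations to queries

The next lemma is the average-correlation argument of [9].

**Lemma C.2.** In the setting of Lemma C.1, assign a target $\beta_S$ to each $D_S$. Suppose no vector has error at most $1/2$ for two targets with disjoint sets $S,S'$. If $d\ge6Kk^2$ and $n\le1/(4K^s\Gamma)$, then achieving error $1/2$ with probability $2/3$ requires $\frac14(d/k^2)^s$ queries to $\mathrm{VSTAT}(n)$.

*Proof.* Fix a query $f$, with means $p_0$ under $D_0$ and $p_S$ under $D_S$. If $p_0$ is not a legal answer for $D_S$, then
$$\mathrm{Var}_{D_0}f\le p_S(1-p_S)+|p_S-p_0|<2n(p_S-p_0)^2.$$
Let $\mathcal A$ consist of all such sets $S$ with a given sign of $p_S-p_0$. If it is nonempty, let $\bar L$ be the average of $L_S$ over $\mathcal A$. Cauchy–Schwarz gives $\mathbb E_{D_0}(\bar L-1)^2>1/(2n)$.

A uniformly random $k$-set meets a fixed one in at least $j$ points with probability at most $(k^2/d)^j$. If $\mathcal A$ contained at least a fraction $(k^2/d)^s$ of all $k$-sets, Lemma C.1 would give
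$$\mathbb E_{D_0}(\bar L-1)^2\le\Gamma\Big(K^s+(d/k^2)^s\sum_{j>s}(Kk^2/d)^j\Big)\le2K^s\Gamma\le\frac1{2n}.$$
So $p_0$ is illegal for at most a fraction $2(k^2/d)^s$ of the sets.

Choose $S$ uniformly, and let the oracle answer $p_0$ whenever that is legal. Fix the randomness of an algorithm making $N$ queries. If every answer is the mean under $D_0$, its output is a fixed vector. The sets for which that vector is accurate intersect pairwise, so they form a fraction at most $k^2/d\le1/6$. Thus $2/3\le1/6+2N(k^2/d)^s$. ∎

### C.3 Proof of Theorem 4.1

Write $a=a_{1/m}$, $z=\mathrm{cl}(aX)$ and $\rho=\rho_m\le c\epsilon$. On $\{U>1/m\}$ we have $|z|\le\rho$. Therefore
$$m\,\mathbb E\big[|z|\mathbf 1\{|z|>\rho\}\big]\le\rho,\qquad1=m\mathbb Ez^2\le\rho+m\rho^2.\tag{8}$$
For small $c$, the second inequality gives $\epsilon/2\ge m^{-1/2}$.

Set $\ell(x)=ax\mathbf 1\{|ax|\le\rho\}$. By (8), $1-\rho\le m\mathbb E\ell(X)^2\le1$. Apply Lemma C.1 with sparsity $m$ and contamination $\epsilon/2$. For $c\le1/(2K)$, we have $\tau=0$ and $\Gamma=4/(\epsilon^2m^2)$.

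Take $\beta_S=a\mathbf 1_S$. Two normal laws of variance $\sigma^2$ whose means differ by $v$ are within total variation $\min(1,|v|/\sigma)$. Conditioning on $x$ and using (8), we see that $P_S$ is within $\rho/\sigma\le\epsilon/2$ of Model 1.1 with parameter $\beta_S$. So $D_S$ is an allowed input.

It remains to separate the targets. For disjoint $S,S'$, the variable $x^\top(\beta_S-\beta_{S'})$ has the law of $W+R$, where
$$W=\sum_{j\le2m}\ell(X_j),\qquad R=\sum_{j\le2m}(aX_j-\ell(X_j)).$$
For $c\le0.01$, the terms of $W$ are bounded by $0.01$ and $\mathrm{Var}\,W\ge1.98$. The Berry–Esseen theorem gives $\Pr(|W|>1)>0.46$. Given the magnitudes $|X_j|$, the sums $W$ and $R$ use disjoint sets of signs. Hence $\Pr(|W+R|>1)>0.23$. A vector with error at most $1/2$ for both targets would force this probability to be at most $0.2$. Lemma C.2 now applies, with $c\le1/(16K)$. ∎

### C.4 Proof of Corollary 4.1

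Suppose $b_m\sum_{j\le m}X_j\Rightarrow N(0,1)$ along a subsequence. Then $b_m\to0$. The normal convergence criterion for null arrays [12, Theorem 5.15] gives, along that subsequence,
$$m\Pr(|b_mX|>s)\to0\ \text{ for every }s>0,\qquad m\,\mathbb E\big[(b_mX)^2\mathbf 1\{|b_mX|\le1\}\big]\to1.$$
Thus $mh(2b_m)\to4$, and eventually $a_{1/m}\le2b_m$. Dominated convergence in Definition 1.2 gives $\rho_m\to0$. This proves part 1.

Conversely, suppose $\rho_m\to0$ along a subsequence. Split $a_{1/m}\sum_{j\le m}X_j=W+R$ as in Section C.3. By (8), $\mathbb E\min(1,|R|)\le\rho_m\to0$. By Berry–Esseen, $W\Rightarrow N(0,1)$. So the normalized sums converge to a Gaussian.

Since each $\rho_m$ is positive, the hypothesis of part 2 therefore implies $\inf_m\rho_m>0$. Apply Theorem 3.1 with $\alpha=\frac12\inf_m\rho_m$. Then $m_k(\alpha)=0$ and no level is flat. ∎

## D Proofs for Huber contamination

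**Proof of Theorem 5.1(1).** Put $a=a_{\delta/k}$ and call an entry *large* if $|ax_j|>1$. Note that $q\le\delta/k$. Take $\epsilon_1=\min(\epsilon_0/2,1/40)$, and let $D=(1-\epsilon)P+\epsilon Q$. Each stage below uses fresh samples, with constants chosen so that the total failure probability is at most $\nu$.

*Isolating the suspicious columns.* Start with $O_0=[d]$ and $E_0=\mathbb R^d$. While $|O_l|>400/q$, define
$$E_{l+1}=E_l\cap\{x:\text{at most }2q|O_l|\text{ entries in }O_l\text{ are large}\}.$$
Draw $Cq^{-1}\log(d/\nu)$ samples. Keep $j\in O_l$ in $O_{l+1}$ if the event $\{x\in E_{l+1},\ x_j\text{ large}\}$ has frequency above $1.2q$.

By Chernoff's bound, this event has $D$-probability above $1.1q$ for every retained column, and at most $1.3q$ for every dropped column. Authentic samples contribute at most $q$. Therefore
$$0.1q|O_{l+1}|\le\epsilon\sum_{j\in O_l}Q(x\in E_{l+1},\ x_j\text{ large})\le2\epsilon q|O_l|.$$
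The sets at least halve in each round. After at most $\log_2d$ rounds we obtain $O$ and $E$, with $|O|\le400/q$.

*Columns outside $O$.* By Chebyshev's inequality and the halving property,
$$P(x\notin E\mid x_j\text{ large})\le\sum_l\Pr\big(1+\mathrm{Bin}(|O_l|,q)>2q|O_l|\big)\le\sum_l\frac2{q|O_l|}\le0.01.$$
For $j\notin O$, let $\widehat\omega_j$ be the median of $r_i/x_{ij}$ over the rows of a new batch that lie in $E$ and have $x_{ij}$ large.

A row qualifies with probability at most $1.3q$. By (5), the probability that it qualifies, is authentic, and has $|r_{-j}|\le3$ is at least $(1-\epsilon)(0.84)q\ge0.8q$. By Chernoff's bound, these rows form a majority for every $j\notin O$. Hence $|\widehat\omega_j-\omega_j|\le3a$. Any $2k$ such columns contribute at most $18\delta<1/240$ to $\Psi$.

*Columns in $O$.* Draw $n=\lceil Cq^{-1}\log^2(d/(q\nu))\rceil$ samples. With high probability they are $\epsilon_0$-corrupted. Run Algorithm 2 on the columns in $O$, with $\alpha=1$, corruption parameter $\epsilon_0$, and the full residuals $r_i$. Appendix B uses the quadratic sample size only for the second inequality in (3), so it suffices to prove that inequality here.

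For an authentic row, $\|\phi\|_2^2$ is a sum of $|O|$ independent nonnegative terms. Each has mean $O(\log k)$ and is at most $2/u_0\le4/q$. By Bernstein's inequality, all authentic rows satisfy $\|\phi_i\|_2^2\le R:=Cq^{-1}\log(dn/\nu)$.

We use the matrix Chernoff bound [20, Theorem 1.1]. For independent positive semidefinite $p\times p$ matrices with $\|Y_i\|\le R$ and $\|\sum_i\mathbb EY_i\|\le n$, it gives $\Pr(\|\sum_iY_i\|\ge2n)\le p(e/4)^{n/R}$. With $\Sigma=\mathbb E\phi\phi^\top$, take
$$Y_i=(\Sigma+I)^{-1/2}\phi_i\phi_i^\top(\Sigma+I)^{-1/2}\,\mathbf 1\{\|\phi_i\|_2^2\le R\}.$$
We obtain $\mathbb E_{\mathcal G}\phi\phi^\top\preceq2(\Sigma+I)$. The entries of $\Sigma$ between different columns vanish, so $\mathrm{Tr}(H\Sigma)\le1$ for $H\in\mathcal H$. Thus $\mathbb E_{\mathcal G}\phi^\top H\phi\le4\le\kappa$, as required.

By (6), any $2k$ columns in $O$ contribute less than $1/240$. Adding the two contributions shows that the step is valid. ∎

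**Proof of Theorem 5.1(2).** Apply Lemma C.1 with $\ell(x)=x/\sqrt{k\,\mathbb EX^2}$. Then $P_S$ is exactly Model 1.1 with $\beta_S=\mathbf 1_S/\sqrt{k\,\mathbb EX^2}$, and $D_S$ is a Huber contamination of it. Integrating the tail bound gives $\tau=O(k^{-p/2})$, so $\Gamma=O(k^{-\min(p/2,2)})$.

For disjoint supports, $x^\top(\beta_S-\beta_{S'})\Rightarrow N(0,2)$ as $k\to\infty$. For large $k$, its magnitude exceeds $1$ with probability above $0.2$. The targets are therefore separated, and Lemma C.2 completes the proof. ∎
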